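# SHORT PROOFS OF FAST SEQUENTIAL AND DISTRIBUTED APPROXIMATION FOR POSITIVE LINEAR PROGRAMMING

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bartal, Byers, and Raz [*SIAM J. Comput.*, 33 (2004)] considered packing linear programs with $n$ variables, $m$ constraints, and nonzero coefficients in $[1/\gamma,1]$. For $0<\epsilon\le1$ and $0<r\le\ln(\gamma m)$, they obtained an $(r+(1+\epsilon)^2)$ approximation in $O(nm\ln(\gamma m/r)/(r\epsilon))$ time, together with a distributed version that takes polylogarithmically many rounds. We give short, self-contained proofs of both guarantees by means of simpler algorithms.

The sequential algorithm makes one yes-or-no decision per variable in each phase, and its analysis is a telescoping sum. The distributed algorithm repeats one closed-form update, and its analysis is Jensen's inequality and a telescoping product. For any packing program, synchronous agents who know $m$, $\epsilon$, and their own coefficients maintain a feasible solution, which is a $(1+\epsilon)$ approximation after $O(\ln(2m/\epsilon)\ln(2n)/\epsilon^2)$ rounds.

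**Key words.** linear programming, approximation algorithm, primal-dual, flow control

**AMS subject classifications.** 68W15, 68W25

## 1. Introduction

When connections with fixed routes share the routers of a network, the rates that maximize total revenue solve a *positive linear program* (LP), also called a packing program. Each connection sees only the routers on its route, and each router sees only the connections that use it. Papadimitriou and Yannakakis [19] asked how well such agents can do without communicating. Bartal, Byers, and Raz [4], building on the parallel algorithm of Luby and Nisan [16], showed that polylogarithmically many rounds of local messages give a $(1+\epsilon)$ approximation.

The main theorem of [4] is a tradeoff between sequential running time and approximation ratio, from which the distributed result is then adapted. Its proof needs carefully matched parameters, a case analysis, and a final change to the algorithm, in which each variable is raised until its dual constraint is tight. Removing the dependence on the coefficients takes two further reductions.

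Later work gave other proofs. In the sequential setting, short analyses of $(1+\epsilon)$ approximation come from the method of Garg and Könemann [15], organized in phases by Fleischer [13]; see also Young [20] and Bhattacharya, Kiss, and Saranurak [5]. Within a phase, these algorithms keep working on a violated constraint until it is repaired, and that work needs its own analysis or a binary search.

In the distributed setting, Awerbuch and Khandekar [3] gave a stateless algorithm. Allen-Zhu and Orecchia [1] and Mahoney et al. [17] began a line of work with $\tilde O(1/\epsilon^2)$ distributed or parallel iterations. The closest predecessor of our distributed algorithm is the simplified method of Diakonikolas and Orecchia [11]. It prices each constraint at a power of its load, and its analysis uses truncated gradients, a local smoothness lemma, and an inductive bound on an optimality gap. Recently, Diakonikolas and Kornowski [10] reached $\tilde O(1/\epsilon)$ parallel depth with a more elaborate method whose steps involve global computation.

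We prove the guarantees of [4] for two different algorithms, rather than reanalyzing the original one.

Our sequential algorithm keeps the decaying prices of [4] and the increments of [15], but it does not insist on repairing violated constraints. Each variable is raised at most once per phase. This suffices because one increment is already as large as the variable's value in an optimal solution. The inner loop disappears, and one calculation covers the whole range of $r$. A single phase is essentially the on-line admission rule of Awerbuch, Azar, and Plotkin [2], read in the primal-dual manner of Buchbinder and Naor [7]. Repeated use of an on-line rule to solve LPs appears in [14], and our summation over phases resembles drift-plus-penalty arguments [18].

Our distributed algorithm uses power prices as in [11], and it divides each rate by the $p$th root of the price of its route. Every iterate is exactly feasible, and no truncation or smoothness estimate is needed. Updates of this form, and their analysis by Jensen's inequality, are known in tomography and nonnegative matrix factorization [9, 12] and are related to Boyd's power method [6]. We take the device of averaging iterates and telescoping their product from the work of Cohen, Cousins, Lee, and Yang on the John ellipsoid [8]. We are not aware of an earlier proof for packing programs along these lines.

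Section 2 proves the main theorem of [4]. Section 3 treats the distributed model, including unknown coefficient ranges and local termination. Neither section relies on a result from the literature.

## 2. Sequential approximation algorithms

A positive LP in *standard form* is

$$
\max\ Y=\sum_{j=1}^n y_j\qquad\text{subject to}\qquad \sum_j a_{ij}y_j\le1\quad(1\le i\le m),\qquad y\ge0,
$$

where all $a_{ij}\ge0$. We exclude zero columns, which make the program unbounded, and ignore zero rows. The program is in *normalized form* if its nonzero coefficients lie in $[1/\gamma,1]$. Let OPT be its value and $y^*$ an optimal solution. A *$c$ approximation* is a feasible solution of value at least $\mathrm{OPT}/c$.

Write $I_j=\{i\mid a_{ij}>0\}$, $J_i=\{j\mid a_{ij}>0\}$, and $u_j=1/\max_i a_{ij}$. Every feasible $y$ has $y_j\le u_j$, and $u_j\le\mathrm{OPT}$. Our algorithms keep a *price* $x_i>0$ for each row, and we put

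$$
\lambda_i=\sum_j a_{ij}y_j,\qquad \alpha_j=\sum_i a_{ij}x_i,\qquad X=\sum_i x_i .
$$

We call $\lambda_i$ the *load* of row $i$. Since $y^*$ is feasible, all prices satisfy

$$
\sum_j y_j^*\alpha_j=\sum_i x_i\sum_j a_{ij}y_j^*\le X. \tag{1}
$$

Normalization enters only through numbers $\gamma_i>0$ and $K\ge1$ such that

$$
a_{ij}\gamma_i\ge1\quad\text{for all } j\in J_i,\qquad\qquad \sum_i\gamma_i\le K\cdot\mathrm{OPT}. \tag{2}
$$

In normalized form $\mathrm{OPT}\ge1$, so we may take $\gamma_i=\gamma$ and $K=\gamma m$.

### 2.1. Overview of results

The following is the guarantee of [4, Theorem 1]. Time is counted in arithmetic operations.

**THEOREM 1.** *Let the LP be in normalized form, and let $0<\epsilon\le1$ and $0<r\le\ln(\gamma m)$. The algorithm of Figure 1 returns a feasible $(r+1+2\epsilon)$ approximation, and hence an $(r+(1+\epsilon)^2)$ approximation, in time*

$$
O\!\left(\frac{nm\ln(\gamma m/r)}{r\epsilon}\right).
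$$

### 2.2. Description of the algorithm

Set

$$
\eta=\frac{\epsilon}{1+\epsilon},\qquad \ell=2+\ln(2K),\qquad T=\left\lceil\frac{2+3\ell/r}{\epsilon}\right\rceil,\qquad \Lambda=(1+2\epsilon)\left(T+\frac{\ln(2K)}{\epsilon}\right).
$$

```
y_j ← 0 for all j;   x_i ← γ_i / K for all i
repeat T times                                          (a phase)
    for j = 1, ..., n
        if α_j < 1 then                                 (a step)
            y_j ← y_j + u_j
            x_i ← x_i (1 + η a_ij u_j) for all i in I_j
    x_i ← (1 − η) x_i for all i                         (the decay)
return y / Λ
```

FIG. 1. *The sequential algorithm. Each test computes $\alpha_j$ from the current prices.*

Let $d_j\ge0$ be the amount that a step adds to $y_j$. The analysis uses three evident properties.

- **(a)** If $d_j>0$, then $\alpha_j<1$ just before the step.
- **(b)** A step multiplies each $x_i$ by $1+\eta s_i$, where $s_i=\sum_j a_{ij}d_j\le1$.
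- **(c)** Just before a decay, each $j$ either has $\alpha_j\ge1$ or has gained at least $u_j$ in the current phase.

### 2.3. Feasibility

**CLAIM 2 (primal feasibility).** *At all times, $\lambda_i\le\Lambda$ for every $i$.*

*Proof.* A step raises $x_i$ only if $a_{ij}x_i\le\alpha_j<1$ for some $j\in J_i$, and then $x_i<\gamma_i$ by (2). So $x_i$, which starts at $\gamma_i/K$, never exceeds $2\gamma_i$.

A step adds $s_i$ to $\lambda_i$, and it adds $\ln(1+\eta s_i)\ge\eta s_i/(1+\eta)=\epsilon s_i/(1+2\epsilon)$ to $\ln x_i$. A decay subtracts $\ln(1+\epsilon)\le\epsilon$ from $\ln x_i$. Therefore

$$
\frac{\epsilon\lambda_i}{1+2\epsilon}-\epsilon T\le\ln(2K).\qquad\square
$$

### 2.4. Proof of the approximation ratio

**LEMMA 3.** *After $T$ phases, $Y\ge(T-2/\epsilon)\,\mathrm{OPT}$.*

*Proof.* Fix a phase, and let $z_j$ be the total gain of $y_j$ in it. Let $X$ be the sum of the prices at its start, and let $X^+$ and $\alpha_j^+$ denote values just before its decay. By (b), a step raises the sum of the prices by $\eta\sum_j d_j\alpha_j$. By (a), and because steps never lower prices, $\alpha_j\le\min\{1,\alpha_j^+\}$ whenever $d_j>0$. Hence

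$$
\sum_j z_j-\frac{X^+-X}{\eta}\ \ge\ \sum_j z_j\max\{0,1-\alpha_j^+\}\ \ge\ \sum_j y_j^*(1-\alpha_j^+)\ \ge\ \mathrm{OPT}-X^+ .
$$

The second inequality holds term by term, since by (c) either $\alpha_j^+\ge1$ or $z_j\ge u_j\ge y_j^*$. The third is (1).

After the decay the prices sum to $X'=(1-\eta)X^+$, so the display says that

$$
\sum_j z_j\ge\mathrm{OPT}+\frac{X'-X}{\eta}.
$$

Add this over the phases. The last term telescopes, the initial prices sum to at most OPT by (2), and $1/\eta\le2/\epsilon$. $\square$

By Claim 2 the output $y/\Lambda$ is feasible. By Lemma 3, for every $r>0$ its approximation ratio is at most

$$
\frac{\Lambda}{T-2/\epsilon}=(1+2\epsilon)\left(1+\frac{\ell}{\epsilon T-2}\right)\le(1+2\epsilon)\left(1+\frac r3\right)\le r+1+2\epsilon. \tag{3}
$$

### 2.5. Running time

A phase uses each coefficient a constant number of times, so it takes $O(nm)$ time. Let $L=\ln(\gamma m)$. Since $K=\gamma m$ and $r\le L$, we have $T=O((1+L)/(r\epsilon))$. Also $\ln(\gamma m/r)\ge L-\ln L\ge\max\{1,L/2\}$. Thus $T=O(\ln(\gamma m/r)/(r\epsilon))$, and Theorem 1 is proved. $\square$

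## 3. The distributed model

We use the model of [4]. Each column $j$ is an agent, called a *connection*, and each row $i$ is an agent, called a *router*. They are neighbors if $a_{ij}>0$, and each agent knows the coefficients in its own row or column. In a synchronous round, an agent may broadcast a constant number of values to its neighbors. After a prescribed number of rounds, the connections must output a feasible solution.

**THEOREM 4.** *Let the LP be in standard form, and let $0<\epsilon\le1$. There is a deterministic distributed algorithm, whose only global data are $m$ and $\epsilon$, that gives a feasible output whenever it is stopped. The output is a $(1+\epsilon)$ approximation once the number of rounds reaches*

$$
O\!\left(\frac{\ln(2m/\epsilon)\,\ln(2n)}{\epsilon^2}\right).
$$

We first assume that (2) holds, with $K$ known to all agents and $\gamma_i$ known to router $i$. This already covers normalized programs. Section 3.3 removes the assumption.

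### 3.1. The distributed approximation algorithm

Set $\delta=\epsilon/8$ and $p=\ln(K/\delta)/\delta$. In an opening round, connection $j$ learns $n_j=\max_{i\in I_j}|J_i|$. It starts at half of the "safe" rate of [19].

```
connection j:      y_j(0) ← u_j / (2 n_j)
for t = 0, 1, 2, ...                                    (two rounds)
    router i:      x_i(t)   ← γ_i · λ_i(t)^p
    connection j:  y_j(t+1) ← y_j(t) / α_j(t)^(1/p)
when stopped after N iterations, output the average of y(0), ..., y(N−1)
```

FIG. 2. *The distributed algorithm. Each agent broadcasts the values it computes.*

To leave room for rounding, we use only the following weaker forms of the two rules for $y_j$:

$$
\frac{u_j}{4n}\le y_j(0)\le\frac{u_j}{2n_j},\qquad\qquad e^{-\delta}\le\alpha_j(t)\left(\frac{y_j(t+1)}{y_j(t)}\right)^{p}\le1. \tag{4}
$$

All rates, loads, and prices stay positive, and $\lambda_i(0)\le1/2$ for every $i$.

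### 3.2. Analysis of the algorithm

In the next two proofs, unprimed values belong to one iteration and primed values to the next.

**CLAIM 5 (primal feasibility).** *Every $y(t)$ is feasible, and hence so is the output.*

*Proof.* We have seen this for $t=0$. For $j\in J_i$, condition (2) gives $\alpha_j\ge a_{ij}\gamma_i\lambda_i^p\ge\lambda_i^p$. Thus $y_j'\le y_j/\lambda_i$ by (4), and so $\lambda_i'\le1$. $\square$

**LEMMA 6.** *For every $t$, $X(t)\le e^{\delta}\,Y(t)+\delta\cdot\mathrm{OPT}$.*

*Proof.* Jensen's inequality, with weights $a_{ij}y_j/\lambda_i$, gives

$$
x_i'\lambda_i'=x_i\lambda_i\Bigg(\sum_j\frac{a_{ij}y_j}{\lambda_i}\cdot\frac{y_j'}{y_j}\Bigg)^{p+1}\le x_i\sum_j a_{ij}\,y_j'\left(\frac{y_j'}{y_j}\right)^{p}.
$$

Summing over $i$ and using (4), we get $\sum_i x_i'\lambda_i'\le\sum_j y_j'\,\alpha_j\,(y_j'/y_j)^p\le Y'$.

So for $t\ge1$, the rows with load at least $e^{-\delta}$ have total price at most $e^{\delta}Y(t)$. For $t=0$ there are no such rows. The other rows have total price at most $e^{-\delta p}\sum_i\gamma_i\le\delta\cdot\mathrm{OPT}$. $\square$

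A bar will denote an average over $t=0,\dots,N-1$.

**LEMMA 7 (approximate dual feasibility).** *If $N\ge p\ln(4n)/\delta$, then $\bar\alpha_j\ge e^{-2\delta}$ for every $j$.*

*Proof.* Apply the inequality of arithmetic and geometric means, then (4), and then the bound $y_j(N)\le u_j$ from Claim 5:

$$
\bar\alpha_j\ \ge\ \prod_{t<N}\alpha_j(t)^{1/N}\ \ge\ e^{-\delta}\left(\frac{y_j(0)}{y_j(N)}\right)^{p/N}\ \ge\ e^{-\delta}(4n)^{-p/N}\ \ge\ e^{-2\delta}.\qquad\square
$$

For such $N$, Lemma 7, inequality (1), and Lemma 6 give

$$
e^{-2\delta}\,\mathrm{OPT}\le\sum_j y_j^*\bar\alpha_j\le\bar X\le e^{\delta}\,\bar Y+\delta\cdot\mathrm{OPT}.
$$

Hence $\bar Y\ge(1-4\delta)\,\mathrm{OPT}\ge\mathrm{OPT}/(1+\epsilon)$. Under (2), the output is therefore a $(1+\epsilon)$ approximation after $O(\ln(2K/\epsilon)\ln(2n)/\epsilon^2)$ rounds.

*Message size.* Condition (4) still holds if connections round $\ln y_j$ down to a multiple of $\delta/(2p)$ and routers transmit $\ln x_i$ rounded up to a multiple of $\delta/2$. For normalized programs $\alpha_j\le\gamma m$, so $\ln y_j$ falls by at most $(\delta+\ln(\gamma m))/p$ per iteration. After the opening round, each message is then an integer whose magnitude is polynomially bounded in $N$, $\ln(2\gamma mn)$, and $1/\epsilon$.

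### 3.3. Distributed conversion from standard form

As in [16, 4], we raise coefficients that are too small to matter. Because (2) allows a separate scale for each row, no global scale has to be estimated. In two rounds, the agents compute

$$
w_i=\max_{j\in J_i}u_j,\qquad \gamma_i=\frac{mw_i}{\epsilon},\qquad a_{ij}'=\max\{a_{ij},1/\gamma_i\}\quad(j\in J_i).
$$

Zero coefficients remain zero. Let $\mathrm{OPT}'$ be the value of the new program.

**LEMMA 8.** *The new program satisfies (2) with $K=m^2/\epsilon$. Its feasible solutions are feasible for the original program, and $\mathrm{OPT}'\ge\mathrm{OPT}/(1+\epsilon)$.*

*Proof.* For $j\in J_i$ we have $a_{ij}'\gamma_i\ge1$ and $1/\gamma_i\le1/u_j$. The latter shows that no $u_j$ changes. Hence $w_i\le\mathrm{OPT}'$, and (2) follows. The second assertion holds because $a_{ij}'\ge a_{ij}$.

For the third, note that $1/u_j\le\sum_k a_{kj}$, so

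$$
\sum_{j\in J_i}y_j^*\le w_i\sum_j\frac{y_j^*}{u_j}\le w_i\sum_k\sum_j a_{kj}y_j^*\le mw_i=\epsilon\gamma_i .
$$

The change therefore adds at most $\epsilon$ to the load of $y^*$ on each row, and $y^*/(1+\epsilon)$ is feasible for the new program. $\square$

*Proof of Theorem 4.* Apply Lemma 8 and then the algorithm of Figure 2, both with $\epsilon/3$ in place of $\epsilon$. The ratio is at most $(1+\epsilon/3)^2\le1+\epsilon$, and $\ln(2K/\epsilon)=O(\ln(2m/\epsilon))$. $\square$

### 3.4. Local termination

The algorithm of Figure 2 never uses $n$, but choosing when to stop it requires an upper bound on $n$. The agents of [4] can halt without such a bound. Section 2 yields this property as well, with the number of rounds given in [4, Corollary 13] and $\ln(2n)$ in place of its last logarithm.

**COROLLARY 9.** *Under the hypotheses of Theorem 1, agents whose only global data are $m,\gamma,r,\epsilon$ can compute a feasible $(r+1+2\epsilon)$ approximation and halt within*

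$$
O\!\left(\frac{(r+1)\ln^2(\gamma m/r)\ln(2n)}{r^2\epsilon^2}\right)\ \text{rounds}.
$$

*Proof.* We change only the steps of Figure 1. Let $z_j$ be the gain of $y_j$ so far in the current phase, and call $j$ *active* if $\alpha_j<1$ and $z_j<u_j$. In a step, every active connection takes

$$
d_j=\frac{u_j}{2n_j}+\frac{z_j}{2\Lambda},
$$

and each $x_i$ is multiplied by $1+\eta s_i$. The decay occurs when no connection is active. Properties (a) and (c) are immediate. Property (b) holds by induction, since Claim 2 applied to the preceding steps gives $s_i\le\frac12+\frac{\lambda_i}{2\Lambda}\le1$. So the output is feasible and (3) holds.

An inactive connection stays inactive for the rest of its phase. An active one has $z_j\ge u_j/(2n)$ after the first step, and each further step multiplies $z_j$ by at least $1+1/(2\Lambda)$. A phase thus has $O(\Lambda\ln(2n))$ steps. Since $\Lambda=O((r+1)T)$, there are $O((r+1)T^2\ln(2n))$ steps in all, and section 2.5 bounds $T$.

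Phases are synchronized locally, as in [4]. A connection announces when it becomes inactive. A router takes a step after hearing from all of its connections that are not yet inactive, and it applies the decay when all are inactive. A connection starts a phase after receiving the opening prices of all its routers. By induction, each agent computes the same values as in the lockstep execution, and no later. It halts after $T$ phases. $\square$

This proof uses normalization only to obtain (2) and to bound $T$. For a program in standard form, we may therefore apply Lemma 8 first and replace $r$ by $r/2$. Agents who know only $m$, $r$, and $\epsilon$ then halt with an $(r+(1+\epsilon)^3)$ approximation within $O((r+1)T^2\ln(2n))$ rounds, where now $T=O((r+\ln(2m/\epsilon))/(r\epsilon))$.

## 4. Discussion

Neither algorithm insists that its prices be dual feasible at any particular time, and this is what shortens the proofs. In Figure 1, a violated dual constraint is paid for by an increment that has already been made. In Figure 2, violations cancel over time, because the product of the values $\alpha_j(t)$ is determined by the first and last values of $y_j$.

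The round count of Theorem 4 is smaller than that of [4] and has the same quadratic dependence on $1/\epsilon$ as [11]. We do not know whether a comparably short argument can reach the dependence $1/\epsilon$ of [10] using only local messages.
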